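# Exponential stagnation of greedy block sampling Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy block methods of Zhang, Li and Tang select about $\nu=m/\beta$ of $m$ equations by comparing residuals in samples of size $\beta$. We ask whether such a block is always about as good as $\nu$ equations drawn at random, and show that it can be exponentially worse. When the gradients are nearly parallel, the residuals split into two clusters, and the blocks alternate between them with almost no progress. We first prove that every sufficiently coherent linear system has starting points from which this lasts for a time exponential in $n/\nu$. For Gaussian coherent systems, stagnation occurs from a random start. We then determine the stagnation level and the decay rate for the Brown almost linear function and its linear variant. There the greedy methods need $\min(2^\beta,n^2)$ iterations, up to a factor of order $\beta$, while uniform blocks need $O(\beta)$.

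## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $x_\star$ solve $f(x)=0$. A block Kaczmarz method selects a set $I_k$ of equations and projects onto their linearization:

$$x_{k+1}=x_k-\big(f'_{I_k}(x_k)\big)^\dagger f_{I_k}(x_k).\tag{1}$$

For a single equation, a standard choice is the largest residual in a random sample of size $\beta$ [3]. On normalized linear systems, its one-step guarantee is never worse than that of uniform sampling [4]. Zhang and Li [2] built two block rules on this choice. Zhang, Li and Tang [1] extended them to nonlinear systems under the names BSNK1 and BSNK2. These papers prove upper bounds on the error. The experiments in [1] show a large gain over single rows on the Brown almost linear function [5], whose gradients are nearly parallel.

Blocks are known to help with such coherent rows. Needell and Ward [6] showed that random pairs of rows accelerate the iteration on coherent systems. After a randomized preprocessing, uniform blocks even remove large outlying singular values from the convergence rate [7]. It is therefore natural to ask: *does a greedy block keep the advantage of a random block of the same size?*

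We show that it does not. For nearly parallel rows, the progress of a block is governed by the spread of its residuals rather than their size. Greedy selection collects residuals that are large and nearly equal, and the projection then makes them exactly equal. Our results are as follows.

- Every sufficiently coherent system has starting points from which the greedy methods stall for about $e^{n/(2\nu)}/\nu$ iterations, where $\nu=m/\beta$ (Theorem 1).
- On Gaussian coherent systems they stall from a random start (Theorem 2).
- On the Brown function, from a Gaussian start near the root, BSNK1 keeps the fraction $2/\pi$ of the squared error for any $o(\min(2^\beta,n^2))$ iterations (Theorem 3).
- On the linear variant of that function, from a random sign start, the relative squared error of BSNK2 is asymptotically $\exp\big(-4k\,(\tfrac1{\beta2^\beta}+\tfrac1{n^2})\big)$ (Theorem 4). Up to a constant in the exponent, no start is worse for either method (Theorem 5).

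To our knowledge, no such separation between greedy and uniform blocks was known. The analysis of the Brown function uses a repeated averaging process. Averaging over uniformly random blocks is studied in [8, 9], whereas our blocks depend on the state.

Section 2 fixes the notation and the methods. Sections 3 and 4 treat coherent systems, Sections 5 and 6 treat the Brown function, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\mathrm{Id}$ for the identity. The mean of the entries of $v$ is $\bar v$, and their mean over $I$ is $\bar v_I$. Put

$$e_k=x_k-x_\star,\qquad \Delta_k=\|e_k\|^2-\|e_{k+1}\|^2.$$

The symbol $\mathbb E^k$ denotes expectation given the first $k$ iterations. In asymptotic statements $n\to\infty$, the other parameters may depend on $n$, and "w.h.p." means with probability tending to one. Error terms are uniform over the iterations considered. The letters $C$ and $\kappa$ denote positive constants.

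### 2.2. Previous results

The *score* of row $i$ is $|f_i(x)|$ under the maximum residual (MR) rule, and $|f_i(x)|/\|\nabla f_i(x)\|$ under the maximum distance (MD) rule. The *winner* of a set is its row of highest score, with ties broken by index. Put $\nu=m/\beta$. We compare the following choices of block in (1).

1. **BSNK1** [1]. Draw a uniform sample of $\beta$ rows. Take its winner and every row outside the sample whose score is at least as high. Without ties, the mean block size is $(m+1)/(\beta+1)$.
2. **BSNK2** [1], with equal sample sizes. Partition the rows at random into $\nu$ samples of size $\beta$, and take the winners.
3. **Uniform blocks.** Take $\nu$ distinct rows uniformly at random.

In the last two cases $\nu$ is an integer. The *four greedy methods* are BSNK1 and BSNK2, each with either score. Three properties follow from the definitions.

- (F1) A greedy block contains a row of maximal score. For BSNK1, no row outside the block outscores a row inside it.
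- (F2) If every sample contains a row of score at least $s$, then all rows of the block have score at least $s$.
- (F3) A sample misses a given set $F$ with probability at most $(1-|F|/m)^\beta\le e^{-|F|/\nu}$.

If $f(x)=A(x-x_\star)$, then (1) is an orthogonal projection. Hence, for every $\lambda$ supported on $I_k$ with $A^T\lambda\neq0$,

$$\Delta_k=\|e_{k+1}-e_k\|^2\ge\frac{(\lambda^TAe_k)^2}{\|A^T\lambda\|^2}.\tag{2}$$

We also use two published results.

**Lemma 1** ([10]). *With probability at least $1-2e^{-t^2/2}$, the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie in $[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t]$.*

**Lemma 2** ([11]). *For $n>2\beta$, the graph joining disjoint $\beta$-subsets of $\{1,\dots,n\}$ has eigenvalues $(-1)^j\binom{n-\beta-j}{\beta-j}$, $0\le j\le\beta$, and the one with $j=0$ is simple.*

Consequently, if $m=n$, $\nu\ge3$, and $\tau_1,\tau_2$ are two samples of BSNK2, then every real function $W$ satisfies

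$$|\operatorname{Cov}(W(\tau_1),W(\tau_2))|\le\frac{\operatorname{Var}W(\tau_1)}{\nu-1}.\tag{3}$$

## 3. Block methods for coherent systems

Let $n\ge2$ and $f(x)=A(x-x_\star)$, where

$$A=[\sqrt\gamma\,\mathbf 1,\ B]\in\mathbb R^{m\times n}\tag{4}$$

has full column rank and $B$ has rows $b_i^T$. If the rows of a system all make an acute angle with one vector, a rotation and a row scaling bring it to this form. Neither operation affects the MD methods. For fixed $B$, the rows become parallel as $\gamma\to\infty$.

Write $e=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, $z=By$ and $c=-\sqrt\gamma\,t$. The residual of row $i$ is then $r_i=z_i-c$. We call $z_i$ the *position* of row $i$. Put

$$R=\max_i\|b_i\|,\qquad \Lambda=\max_{|I|\le2\nu}\|B_I\|^2,\qquad \sigma=\min_{\|y\|=1}\|By-\overline{By}\,\mathbf 1\|.$$

If some residual vanishes, then $|c|\le R\|y\|$, so

$$\|e\|^2\le(1+R^2/\gamma)\|y\|^2.\tag{5}$$

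Our baseline is the following elementary bound, in the spirit of [6]. It does not deteriorate as $\gamma$ grows.

**Lemma 3.** *For $k\ge1$, uniform blocks satisfy*

$$\mathbb E^k\|e_{k+1}\|^2\le\Big(1-\frac{\nu-1}{m-1}\,\frac{\sigma^2}{\Lambda(1+R^2/\gamma)}\Big)\|e_k\|^2.$$

*Proof.* In (2), take $\lambda_i=r_i-\bar r_I$ on the block $I$. These entries sum to zero, so $A^T\lambda=(0,B^T\lambda)$ and $\Delta_k\ge\|\lambda\|^2/\Lambda$. Moreover,

$$\mathbb E^k\|\lambda\|^2=\frac{\nu-1}{m-1}\|r-\bar r\mathbf 1\|^2\ge\frac{\nu-1}{m-1}\sigma^2\|y_k\|^2.$$

Now use (5). ∎

**Remark 1.** Let $B$ have independent $N(0,1/n)$ entries, with $m\ge2n$, $\gamma\ge1$ and $2\le\nu\le n/\log m$. Lemma 1 and a union bound over the blocks give $\sigma^2\ge\kappa m/n$ and $R^2\le\Lambda\le C$ w.h.p. Uniform blocks then halve the mean squared error in $O(n/\nu)$ iterations.

## 4. Convergence analysis

We first show that every matrix (4) admits a configuration with two large clusters.

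**Lemma 4.** *There is a pair $(\hat y,\hat c)$ such that $\hat z=B\hat y-\hat c\mathbf 1$ lies in $[-1,1]^m$ and both*

$$U=\{i:\hat z_i=1\},\qquad L=\{i:\hat z_i=-1\}$$

*have at least $\lfloor n/2\rfloor$ elements. Moreover, $|U|+|L|\ge n$.*

*Proof.* The set $\{(y,c):\|By-c\mathbf 1\|_\infty\le1\}$ is an $n$-dimensional polytope. At its vertex $(0,-1)$ all entries of $By-c\mathbf 1$ equal $1$, and at its vertex $(0,1)$ they all equal $-1$.

Follow a path of edges from the first vertex to the second. Stop at the first vertex with at least $s=\lfloor n/2\rfloor$ entries equal to $-1$. At least $n-1$ constraints are active along the last edge, and at most $s-1$ of them have the value $-1$. Hence at least $n-s\ge s$ entries equal $1$ at the final vertex. ∎

**Theorem 1.** *For every $B$ there is $\kappa_B>0$ with the following property. For every $\gamma$ there is $x_0\ne x_\star$ such that each of the four greedy methods satisfies*

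$$\mathbb P\Big(\|e_k\|^2\ge\tfrac34\|e_0\|^2\Big)\ge1-k\nu\,e^{-\lfloor n/2\rfloor/\nu}\qquad\text{for all }k\le\kappa_B\gamma.$$

*Proof.* In Lemma 4, choose $g\in(0,1]$ with $|\hat z_i|\le1-g$ outside $U\cup L$. Put $\kappa_B=g^2/(320R^2)$. We may assume $\kappa_B\gamma\ge1$.

Use coordinates $(d,h)$ defined by $e=(-(\hat c+d)/\sqrt\gamma,\ \hat y+h)$. In these coordinates the residual is $\hat z+Bh-d\mathbf 1$, and squared distances are $(d-d')^2/\gamma+\|h-h'\|^2$. The point $(1,0)$ solves the rows in $U$, and $(-1,0)$ solves those in $L$. Start at $(1,0)$.

Suppose that all samples meet $L$ at even steps and $U$ at odd steps. By (F3), this has at least the stated probability. We prove by induction that, for $j\le k$,

$$\|h_j\|^2\le5j/\gamma,\qquad |d_j-(-1)^j|\le R\|h_j\|.\tag{6}$$

Let $j<k$ be even, the odd case being symmetric. By (6), $R\|h_j\|\le g/8$. Thus $|r_i|\ge2-g/4$ on $L$, and $|r_i|\le2-3g/4$ elsewhere. The row norms differ by a factor of at most $1+R^2/(2\gamma)\le1+g/640$. So under either rule the rows of $L$ outscore all others, and the block lies in $L$ by (F2).

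The projection does not increase the distance to $(-1,0)$. Therefore

$$\|h_{j+1}\|^2\le\|h_j\|^2+(d_j+1)^2/\gamma\le\|h_j\|^2+5/\gamma.$$

Any row $i$ of the block is now satisfied, which gives $d_{j+1}=-1+b_i^Th_{j+1}$. This proves (6).

Since $\hat z$ takes both values $\pm1$, we have $\|\hat y\|\ge1/R$. Hence $\|e_k\|\ge\|\hat y\|-1/(8R)\ge\frac78\|\hat y\|$. By (5), $\|e_0\|^2\le\frac{321}{320}\|\hat y\|^2$. Finally, $\frac{49}{64}\cdot\frac{320}{321}>\frac34$. ∎

**Remark 2.** The same proof applies, with probability one, to the rule that takes the $K\le n/2$ highest scores. If $m=n$, then $U\cup L$ contains every row and $g=1$. The two groups of residuals then have moduli at least $7/4$ and at most $1/4$. So every rule that takes only scores above one sixth of the maximum also stalls for $\gamma/(320R^2)$ iterations. Threshold rules of this type appear in [12].

**Remark 3.** Let $f$ be a square nonlinear system with $f'(x_\star)=A$. For each $k\le\kappa_B\gamma$, the conclusion of Theorem 1 holds from $x_\star+\delta e_0$ for all small $\delta>0$. Indeed, there are finitely many alternating block sequences of length $k$, and every block has full row rank. Along each sequence, the errors divided by $\delta$ tend to the linear ones as $\delta\to0$. The score comparisons and the final inequality in the proof are strict.

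Theorem 1 uses a special starting point. The next result shows that the clusters also form by themselves.

**Theorem 2.** *Fix $C_0$, and let $2n\le m\le n^{C_0}$, $n\le\gamma\le n^{C_0}$ and $\log n\le\nu\le n^{1/3}$. Let $B$ have independent $N(0,1/n)$ entries, and let $e_0$ be an independent standard Gaussian vector. Then each of the four greedy methods satisfies, w.h.p.,*

$$\|e_k\|^2\ge(1-o(1))\|e_0\|^2\qquad\text{for all }k\le\gamma.$$

*Proof.* Scale $e_0$ so that $\|y_0\|^2=n$. Then $z^0=By_0$ has independent standard normal entries. Put $s=\nu\log^{3/2}n$, and define $a$ by $m\,\mathbb P(N(0,1)>a)=s$. Then $a^2\sim2\log(m/s)\asymp\log n$. Let

$$U=\{i:z^0_i>a\},\qquad L=\{i:z^0_i<-a\},\qquad q_i=|z_i^0|-a.$$

On $U\cup L$, the variables $aq_i$ are asymptotically standard exponential, with bounded moments. Hence the following hold w.h.p.

- $|U|\sim|L|\sim s$, and $\|z^0\|_\infty\le1.3a$, because $s\le m^{1/3+o(1)}$.
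- $\sum_Uq_i\sim\sum_Lq_i\sim s/a$, and $\sum_{U\cup L}q_i^2=O(s/a^2)$.
- All entries of $BB^T-\mathrm{Id}$ are $O(\sqrt{\log n/n})$.
- $n^{-1/4}\le|t_0|\le a$, so $|c_0|\ge n^{1/4}$.

By symmetry, assume $c_0>0$.

*Step 1: estimates while each block lies in $U$ or in $L$.* Write $e_k=e_0-A^T\lambda$ with $\lambda$ supported on $U\cup L$, and put $D=\|e_0\|^2-\|e_k\|^2$. Then

$$D+\|B^T\lambda\|^2+t_k^2=2\lambda^Tz^0+t_0^2.$$

Step $l$ adds $(t_l-t_{l+1})/\sqrt\gamma$ to either $\sum_U\lambda_i$ or $\sum_L\lambda_i$. Also $\sum_{l<k}(t_l-t_{l+1})^2\le D$. Since $k\le\gamma$, it follows that

$$\Big|\sum_U\lambda_i\Big|+\Big|\sum_L\lambda_i\Big|\le\sqrt D.$$

Thus $\lambda^Tz^0\le a\sqrt D+O(\sqrt s/a)\|\lambda\|$. The bound on $BB^T-\mathrm{Id}$ gives $\|B^T\lambda\|^2\ge\|\lambda\|^2/2$. Therefore

$$D+\|\lambda\|^2+t_k^2=O(a^2+s/a^2)=O(s/a^2).\tag{7}$$

Put $\varepsilon=s/\sqrt n=o(1/a)$. By (7), the current positions are $z=z^0-\lambda+O(\varepsilon)$, entry by entry. This has four consequences.

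(a) During any stretch of steps in which a row is not used, its position moves by $O(\varepsilon)$. In particular, $|z_i|\le a+O(\varepsilon)$ outside $U\cup L$.

(b) We have $\sum_U(z_i-a)\sim s/a$ and $\sum_U(z_i-a)^2=O(s/a^2)$. By the Cauchy–Schwarz inequality, at least $\kappa s$ rows of $U$ have $z_i>a+1/(2a)$. The mirror statements hold for $L$.

(c) A step with block $I$ moves its rows to the common position $c_{k+1}=\bar z_I+O(\varepsilon)$. Indeed, the changes of the $\lambda_i$ sum to $(t_k-t_{k+1})/\sqrt\gamma=O(\varepsilon)$.

(d) The MD scores, multiplied by $\sqrt\gamma$, equal $|z_i-c_k|+O(\varepsilon)$. Indeed, $|z_i-c_k|=O(\sqrt{\gamma s})$, and the row norms are $\sqrt\gamma\,(1+O(1/\gamma))$.

*Step 2: the blocks alternate.* We prove the following by induction. The blocks lie alternately in $L$ and $U$. Positions are positive on $U$ and negative on $L$. Moreover, $c_k\ge\frac12\max_Uz_i$ for even $k$, and $c_k\le\frac12\min_Lz_i$ for odd $k$.

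Let $k$ be even. Up to $O(\varepsilon)$, rows in $U$ score at most $c_k$, and rows outside $U\cup L$ score at most $c_k+a$. The $\kappa s$ rows of $L$ given by (b) score at least $c_k+a+1/(2a)$. By (F3), the probability that some sample misses the corresponding rows during $\gamma$ steps is at most $\gamma\nu e^{-\kappa\log^{3/2}n}\to0$.

Outside this event, the block lies in $L$ and its positions are below $-a$. By (c), $c_{k+1}\le-a+O(\varepsilon)$. By (a), every position is within $O(\varepsilon)$ of its initial value or of the value it received when last used. So the signs are preserved.

It remains to check that $\min_Lz_i\ge2c_{k+1}$ after the step. For BSNK1, (F1), (a), (c) and (d) give $\min_Lz_i\ge c_{k+1}-O(\varepsilon)$. For BSNK2 we have $|I|=\nu$, so (b) gives

$$|\bar z_I+a|=O(\sqrt{s/\nu}/a)=o(a).$$

Hence all positions have modulus at most $1.3a+o(a)$. This completes the induction, and (7) gives $D=o(n)$. ∎

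**Remark 4.** The stagnation disappears if MR-BSNK2 projects onto the union of its current block $I_k$ and its previous block $I_{k-1}$. Reusing earlier rows is a known device for coherent systems; see [13]. In (2), let $\lambda$ be the restriction of $r$ to $I_k$, minus $\bar r_{I_k}$ times the indicator of $I_{k-1}$. The entries of $\lambda$ sum to zero, and $r$ vanishes on $I_{k-1}$. Hence

$$\Delta_k\ge\frac{\|r_{I_k}\|^2}{4\Lambda}\ge\frac{\|r\|^2}{4\beta\Lambda}\ge\frac{\sigma^2\|y_k\|^2}{4\beta\Lambda}.$$

For $\nu\ge2$, this matches Lemma 3 up to a constant.

## 5. Block methods for the Brown almost linear function

The *Brown system* [5] has $m=n$, the root $x_\star=\mathbf 1$, and the equations

$$f_i(x)=x_i+\mathbf 1^Tx-(n+1)\quad(i<n),\qquad f_n(x)=\prod_jx_j-1.$$

In its *linear variant*, the first formula is also used for $i=n$. The matrix is then $\mathrm{Id}+\mathbf 1\mathbf 1^T$. After a rotation it has the form (4), with $\gamma>n$, $\sigma=1$ and $\Lambda,R\le1$. By Lemma 3, uniform blocks with $\nu\ge2$ halve the mean squared error in $O(\beta)$ iterations.

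All linear rows have the same norm, so MR and MD order them identically. For these rows, the following coordinates turn (1) into an exact averaging process. They replace the coordinates of Section 3. Put $w=1/(n+2)$.

**Lemma 5.** *Suppose that only linear rows are used. There are positions $z\in\mathbb R^n$ and a marker $c\in\mathbb R$, with initial values $z=e_0$ and $c_0=-\mathbf 1^Te_0$, that have the following properties.*

1. *The residual of a linear row $i$ is $z_i-c$.*
2. *A step with block $I$ leaves the other positions fixed, and replaces $c$ and all $z_i$, $i\in I$, by*
$$c'=\frac{\sum_Iz_i+wc}{|I|+w}.$$
3. *$\|e\|^2=\|z\|^2+w(c^2-c_0^2)$ and $\mathbf 1^Te=-c+w(c-c_0)$.*

*In particular,*

$$\Delta_k=\sum_I(z_i-c')^2+w(c-c')^2.\tag{8}$$

*Proof.* Write $e=e_0-(\mathrm{Id}+\mathbf 1\mathbf 1^T)\lambda$. Define $z=e_0-\lambda$ and $c=c_0+(n+2)\mathbf 1^T\lambda$. Since $(\mathrm{Id}+\mathbf 1\mathbf 1^T)^2=\mathrm{Id}+(n+2)\mathbf 1\mathbf 1^T$, direct expansion gives 1 and 3.

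A step changes only $\lambda_I$, preserves $\mathbf 1^Tz+wc$, and enforces $z_i=c$ on $I$. This gives 2. Equation (8) follows from 2 and 3. ∎

We start from $x_0=\mathbf 1+\delta\xi$ with $0<\delta\le n^{-2}$. From now on, errors, positions and residuals are measured in units of $\delta$. In both of our random models, w.h.p.

$$\|\xi\|^2\sim n,\qquad \|\xi\|_\infty\le|c_0|\le\sqrt n\log n.\tag{9}$$

By averaging, $|c|$ and all $|z_i|$ then stay at most $|c_0|$. So the terms containing $w$ in the formula for $\|e\|^2$ are $o(n)$.

**Lemma 6.** *Assume (9), and suppose that the product row has not been used. Scale the scores so that linear rows score $|z_i-c|$. Then, under either rule, the product row scores $|c|+O(n^{-1/2}\log n)$.*

*Proof.* We have $\|e\|^2=O(n)$ and $\mathbf 1^Te=-c+O(n^{-1/2}\log n)$. Also,

$$\prod_j\big(1+\delta e^{(j)}\big)=\exp\big(\delta\mathbf 1^Te+O(\delta^2n)\big),$$

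where $e^{(j)}$ are the entries of $e$. Hence $f_n/\delta=-c+O(n^{-1/2}\log n)$. Each partial derivative of $f_n$ is $1+O(1/n)$. So $\|\nabla f_n\|$ equals the norm $\sqrt{n+3}$ of a linear row, up to a factor $1+O(1/n)$. ∎

**Remark 5.** Uniform blocks are also fast on the Brown system itself near the root. Let $\beta,\nu\to\infty$ and $k=\lceil T\beta\rceil$ with $T$ fixed. Suppose that $\|\xi\|^2\sim n$ and $\xi_n^2=o(n)$.

As $\delta\to0$, the scaled iterates tend to those of the nonsingular linearization at $\mathbf 1$. For these, taking differences of linear rows as in Lemma 3 gives $\mathbb E^j\Delta_j\ge\frac{\nu-2}{n-2}V_j$. Here $V_j$ is the centered sum of squares of the first $n-1$ entries of $e_j$.

Each step moves the last entry by the same amount as at least $n/2$ entries. So that entry stays within $\sqrt{2k/n}\,\|\xi\|=o(\sqrt n)$ of $\xi_n$. After the first step some row is satisfied, so $|\mathbf 1^Te_j|\le\|e_j\|$. Hence $V_j=\|e_j\|^2-o(n)$, and

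$$\mathbb E\|e_k\|^2\le(e^{-T}+o(1))\|e_0\|^2.$$

## 6. Convergence analysis

**Theorem 3.** *Apply MR-BSNK1 or MD-BSNK1 to the Brown system or its linear variant, with $\xi$ standard Gaussian. If $1\le k=o(\min(2^\beta,n^2))$, then w.h.p.*

$$\|e_k\|^2\ge\Big(\frac2\pi-o(1)\Big)\|e_0\|^2.$$

*If also $\log_2k\sim\beta$, then $\|e_k\|^2/\|e_0\|^2\to2/\pi$ in probability.*

*Proof.* Put $\theta=n^{-1/3}$ and $M=\sqrt{2/\pi}$. Let $U$ and $L$ consist of the linear rows with $\xi_i>\theta$ and $\xi_i<-\theta$, respectively. W.h.p., (9) holds, both sets have $n/2+O(n^{2/3})$ elements, and

$$\bar\xi_U=M+o(1),\qquad \bar\xi_L=-M+o(1).$$

Assume $c_0>0$, the other case being the mirror image. By (F3), with probability at least $1-k(\frac12+O(n^{-1/3}))^\beta\to1$, the first $k$ samples meet $L$ at even steps and $U$ at odd steps.

On this event we prove the following by induction. The blocks lie alternately in $L$ and $U$. We have $z_i>\theta$ on $U$ and $z_i<-\theta$ on $L$. Moreover, $c_j\ge\frac12\max_Uz_i$ for even $j$, and $c_j\le\frac12\min_Lz_i$ for odd $j$.

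As long as the blocks alternate, step $l$ changes the sum over $U$ or over $L$ by $w(c_l-c_{l+1})$. By (8) and the Cauchy–Schwarz inequality, the total change is at most $\sqrt{kw}\,\|\xi\|=o(n)$. Hence

$$\bar z_U=M+o(1),\qquad \bar z_L=-M+o(1).\tag{10}$$

Let $j$ be even. Rows in $L$ score more than $c_j+\theta$. All other rows score at most $c_j+\theta$, including the product row by Lemma 6. So the block $I$ lies in $L$. By (F1), it consists of the lowest positions there.

Thus $\bar z_I\le\bar z_L$, and the rest of $L$ lies at or above $\bar z_I$. Since $|c_{j+1}-\bar z_I|\le2w|c_0|=o(1)$, after the step we have

$$c_{j+1}\le-M+o(1),\qquad \min_Lz_i\ge c_{j+1}-o(1).\tag{11}$$

This completes the induction. By (10),

$$\|z\|^2\ge|U|\bar z_U^2+|L|\bar z_L^2=(M^2+o(1))n,$$

which proves the first claim.

Now let $\log_2k\sim\beta$. Then $\beta\to\infty$ and $\beta=O(\log n)$. Fix a small $\varepsilon>0$. At each step, the sample avoids the $\lceil(\frac12-\varepsilon)n\rceil$ best rows with probability at least $(\frac12+\frac\varepsilon2)^\beta$. Since $k(\frac12+\frac\varepsilon2)^\beta\to\infty$, this happens w.h.p. at both an even and an odd step.

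At such a step $|I|\ge(\frac12-\varepsilon)n$, so (10) gives $|\bar z_I|\le M/(1-2\varepsilon)+o(1)$. By (11), this bound then holds for the moduli of all positions on that side. Averaging preserves it. Consequently, at time $k$,

$$\|z\|^2\le\Big(\frac M{1-2\varepsilon}+o(1)\Big)\sum_{U\cup L}|z_i|+o(n)=\Big(\frac{M^2}{1-2\varepsilon}+o(1)\Big)n.$$

Let $\varepsilon\to0$. ∎

For BSNK2 we can determine the whole decay curve. Put

$$\rho=\frac1{\beta2^\beta}+\frac1{n^2}.$$

**Theorem 4.** *Apply BSNK2 to the linear variant, where $\xi$ has independent uniform signs and $2^\beta/\log n\to\infty$. For every fixed $T$,*

$$\max_{k\le T/\rho}\left|\frac{\|e_k\|^2}{\|e_0\|^2}-e^{-4\rho k}\right|\to0\quad\text{in probability}.$$

*If $\beta>4\log_2n$, the same holds for the Brown system itself, under either rule.*

*Proof.* Assume (9). Call a row *far* if its position has the sign opposite to that of the marker, and *near* otherwise. Let $n/2+Y_k$ be the number of near rows, and put $u_k=\frac1n\sum_i|z_i|$. Call time $k$ *regular* if the following hold.

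- $u_k\ge u_*:=e^{-2T}/2$.
- All $|z_i|$, and also $|c_k|$ if $k\ge1$, lie in $[\frac34u_k,\frac54u_k]$.
- $|Y_k|\le n/\beta^2$ if $\beta\le4\log_2n$, and $|Y_k|\le\sqrt n\log n$ otherwise.

Time $0$ is regular. At a regular time, far rows outscore near rows. So a winner is near only if its sample contains no far row. Call such a winner a *crosser*, and let $X_k$ be the number of crossers.

Stop the process at the first irregular time, or at $\lfloor T/\rho\rfloor$ if that is earlier. Call the stopping time $K$. We prove estimates for $k\le K$ which show that $K$ is itself regular w.h.p.

*Step 1: a lower bound on the moduli.* Since $\mathbf 1^Tz+wc$ is conserved, $\mathbf 1^Tz=o(n)$. At a regular time, the far rows therefore have mean modulus $u_k+o(1)$.

Put $\varepsilon=\beta^{-1/4}=o(1)$. All moduli are at most $1$, by the induction below. Hence at least $\varepsilon n/3$ far rows have modulus at least their mean minus $\varepsilon$. The probability that $\varepsilon\nu$ or more samples miss all these rows is at most

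$$2^\nu(1-\varepsilon/3)^{\varepsilon n}\le e^{-\sqrt n/4}.$$

W.h.p. this never occurs in $Tn^2$ steps, and we also stop the process if it does.

It follows that $c_{k+1}$ has the far sign, and $u_k-o(1)\le|c_{k+1}|\le1$. In particular, $Y_{k+1}=X_k-Y_k$. Lemma 5 gives

$$n(u_k-u_{k+1})=2\sum_{\text{crossers}}|z_i|+w(|c_k|+|c_{k+1}|).\tag{12}$$

So $u_k$ decreases. Each modulus is either $1$ or some $|c_l|$ with $1\le l\le k$. Hence all moduli at time $k$ are at least $u_k-o(1)$.

*Step 2: the number of crossers.* We claim that w.h.p. the condition on $Y_K$ holds and, for either parity $p$ and all $k\le K$,

$$\sum_{l<k,\ l\equiv p}(X_l+w)=\tfrac12n\rho k+o(n),\qquad \beta\log n\,\max_{l<K}(X_l+w)=o(n).\tag{13}$$

If $\beta>4\log_2n$, a crosser occurs with probability at most $Tn^3(0.51)^\beta\to0$. Without crossers, $|Y_k|=|Y_0|$ and (13) is immediate.

Now let $\beta\le4\log_2n$. Then $\mathbb E^kX_k=\phi(Y_k)$, where

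$$\phi(y)=\nu\binom{n/2+y}{\beta}\Big/\binom n\beta.$$

On $|y|\le n/\beta^2$, the function $\phi$ is increasing and uniformly asymptotic to $\phi_0:=\phi(0)\sim\nu2^{-\beta}$. Sampling without replacement gives $\mathbb E^kX_k(X_k-1)\le\phi(Y_k)^2$.

Put $Z_k=Y_k-\phi_0/2$, so that $Z_{k+1}=(X_k-\phi_0)-Z_k$. Since $Y_k(\phi(Y_k)-\phi_0)\ge0$,

$$\mathbb E^kZ_{k+1}^2\le Z_k^2+C(\phi_0+\phi_0^2).$$

Also $\phi_0T/\rho=O(n)$. The maximal inequality for nonnegative supermartingales shows that $\max_{k\le K}Z_k^2$ is $O(n\log^2n+n\phi_0)$ in probability. This is $o(n^2/\beta^4)$, and $\phi_0=o(n/\beta^2)$. So the condition on $Y_K$ holds w.h.p.

For either parity, the martingale $\sum(X_l-\phi(Y_l))$ has variance $O(n+n\phi_0)=o(n^2)$. Doob's inequality gives the first part of (13).

For integers $x\ge12\phi_0$, a union bound over sets of $x$ samples gives

$$\mathbb P(X_l\ge x)\le(2e\phi_0/x)^x\le2^{-x}.$$

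Thus w.h.p. every $X_l$ is $O(\phi_0+\log n)$. This gives the second part of (13), because $2^\beta/\log n\to\infty$.

*Step 3: an upper bound on the moduli.* Fix $\zeta>0$ and $k\le K$. Put $k'=\max(0,k-\lceil\zeta/\rho\rceil)$ and $h=u_{k'}$. By (12) and (13),

$$h\le u_k+2\zeta+o(1).$$

We show that all moduli at time $k$ are at most $h+1/n$. This is clear if $k'=0$. Otherwise, let $\Phi_l=\sum_i(z_i-h)_+$ at time $l$. By Step 1, at time $k'$,

$$\Phi_{k'}\le\sum_i(|z_i|-h)_+=\sum_i(h-|z_i|)_+=o(n).$$

Steps whose far side is negative do not increase $\Phi$. Steps whose far side is positive are of two kinds.

- If $c_{l+1}\le h$, the contribution of the block to $\Phi$ disappears. Each winner carries at least $1/\beta$ of the contribution of its sample. So $\Phi_{l+1}\le(1-1/\beta)\Phi_l$.
- If $c_{l+1}>h$, the new contribution of the block is $\sum_I(z_i-h)+w(c_l-c_{l+1})$. The crossers and $c_l$ are negative. So $\Phi_{l+1}\le\Phi_l-h(X_l+w)$.

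Suppose that fewer than $2\beta\log n$ steps in $[k',k)$ are of the first kind. By (13), those of the second kind then lower $\Phi$ by at least $u_*\zeta n/3$. This is impossible, since $\Phi_{k'}=o(n)$.

Hence $\Phi_k\le n(1-1/\beta)^{2\beta\log n}\le1/n$. The negative side is symmetric. Since $\zeta$ is arbitrary, all moduli equal $u_k+o(1)$. So does $|c_k|$ for $k\ge1$.

*Step 4: conclusion.* The first step changes $u$ by $o(1)$. For $k\ge1$, equation (12) now reads

$$u_{k+1}=u_k\Big(1-(2+o(1))\frac{X_k+w}n\Big).$$

By (13), $u_k=e^{-2\rho k}+o(1)$. Thus $K$ is regular, so $K=\lfloor T/\rho\rfloor$ w.h.p. Finally, $\|e_k\|^2=n(u_k^2+o(1))$.

For the Brown system with $\beta>4\log_2n$, omit $z_n$ from the sums, which changes them by $O(1)$. As in Step 2, w.h.p. every sample contains a far linear row. By Lemma 6, the product row then never wins, and the proof is unchanged. ∎

**Remark 6.** The case $\nu=1$ of Theorem 4 is the single-row maximum residual method, for which $\rho\sim n^{-2}$. The same asymptotic rate holds for every $\beta\ge2\log_2n$. Thus a greedy block of about $n/(2\log_2n)$ rows needs asymptotically as many iterations as a single row, namely $(n^2\log2)/4$ to halve the squared error. Uniform blocks of that size need $O(\log n)$.

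We finally show that the rate $\rho$ is also guaranteed from every starting point.

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that, on the linear variant, BSNK1 and BSNK2 satisfy*

$$\mathbb E^k\|e_{k+2}\|^2\le(1-\kappa\rho)\|e_k\|^2$$

*for all $n\ge2$, all admissible $\beta$, and every starting point.*

*Proof.* The smallest singular value of $\mathrm{Id}+\mathbf 1\mathbf 1^T$ is $1$, so $\|e\|\le\|r\|$. By (F1) and (2),

$$\Delta_k\ge\frac{\|e_k\|^2}{n(n+3)}.$$

This settles the case $\beta2^\beta\ge n^2$ and the case of bounded $n$. So let $n$ be large and $\beta\le2\log_2n$.

Order the rows by decreasing score, with ties broken by index. Let $H$ consist of the first $\lceil n/2+n/(8\beta)\rceil$ rows. A sample avoids $H$ with probability at least

$$\Big(\frac12-\frac1{4\beta}\Big)^\beta\ge2^{-\beta-1}.$$

The same bound holds for the $\beta-1$ companions of any given row in its sample.

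Put $p=\mathbb E^k\Delta_k$, and use primes for time $k+1$. We claim that there are a number $\mu$, determined by the state at time $k$, and an event $\mathcal E$ of conditional probability at least $1/2$, such that

$$\sum_H(z_i-\mu)^2\le C2^\beta p,\qquad n\,\mathbb E^k\big[(c'-\mu)^2\,;\,\mathcal E\big]\le C\beta2^\beta p.\tag{14}$$

For BSNK1, take $\mu=\bar z_H$. If the sample avoids $H$, then the block contains $H$. So (8) gives the first bound.

Let $H_0$ consist of the first $\lfloor n/(2\beta)\rfloor$ rows, and let $\mathcal E$ be the event that the sample avoids $H_0$. On $\mathcal E$, the set $H_0$ lies in both the block and $H$. Hence

$$|H_0|(c'-\mu)^2\le2\Delta_k+2\sum_H(z_i-\mu)^2,$$

which gives the second bound.

For BSNK2, let $W_1,\dots,W_\nu$ be the positions of the winners, with mean $\mu$ and variance $v$. By (8) and (3),

$$p\ge\mathbb E^k\sum_l(W_l-\bar W)^2=(\nu-1)\big(v-\operatorname{Cov}(W_1,W_2)\big)\ge\nu v/2.$$

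Every row of $H$ wins with probability at least $2^{-\beta-1}$. So $\nu v\ge2^{-\beta-1}\sum_H(z_i-\mu)^2$. Also,

$$\nu(c'-\mu)^2\le2\Delta_k+2\sum_l(W_l-\mu)^2,$$

and the right side has expectation at most $6p$. This proves (14), with $\mathcal E$ the whole space.

Now compare two consecutive steps. We have $|H\cap H'|\ge n/(4\beta)$ and $\|z'-z\|^2\le\Delta_k$. Therefore

$$\frac n{4\beta}(\mu-\mu')^2\le3\Big[\sum_H(z_i-\mu)^2+\Delta_k+\sum_{H'}(z_i'-\mu')^2\Big].$$

The set $H'$ contains the larger half of the residuals. So

$$\|e_{k+1}\|^2\le2\sum_{H'}(z_i'-c')^2\le6\Big[\sum_{H'}(z'_i-\mu')^2+n(\mu'-\mu)^2+n(\mu-c')^2\Big].$$

Insert these bounds into $\|e_k\|^2=\Delta_k+\|e_{k+1}\|^2$, multiply by the indicator of $\mathcal E$, and take expectations. Applying (14) at both steps gives

$$\tfrac12\|e_k\|^2\le C\beta2^\beta\,\mathbb E^k(\Delta_k+\Delta_{k+1}).$$

This proves the theorem. ∎

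**Remark 7.** The experiments in [1] start from $0.5\cdot\mathbf 1$, where all positions coincide, and they do not state the individual sample sizes of BSNK2. They are therefore outside the setting of Theorems 3 and 4.

## 7. Concluding remarks

Greedy selection can destroy the main benefit of a block on coherent systems. On the linear variant of the Brown function, for $2^\beta/\log n\to\infty$, the worst-case number of iterations that BSNK2 needs to halve the squared error has exact order $\min(\beta2^\beta,n^2)$. Uniform blocks of the same size need $O(\beta)$. Keeping the previous block is enough to repair MR-BSNK2 on linear coherent systems.

Three points remain open. For BSNK1, the bounds in Theorems 3 and 5 differ by a factor $\beta$. For BSNK2 on the Brown system itself, the exact curve is proved only for $\beta>4\log_2n$, since for smaller samples the product row can enter the blocks. We have also treated only one dominant direction, and the case of several outlying singular values is a natural next step.

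## References

[1] Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082.

[2] Y. Zhang, H. Li, Block sampling Kaczmarz–Motzkin methods for consistent linear systems, arXiv:2011.06688.

[3] J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017) S66–S87.

[4] J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz–Motzkin, arXiv:1912.03544.

[5] J. J. Moré, B. S. Garbow, K. E. Hillstrom, Testing unconstrained optimization software, ACM Trans. Math. Software 7 (1981) 17–41.

[6] D. Needell, R. Ward, Two-subspace projection method for coherent overdetermined systems, J. Fourier Anal. Appl. 19 (2013) 256–269.

[7] M. Dereziński, D. Needell, E. Rebrova, J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.

[8] S. Chatterjee, P. Diaconis, A. Sly, L. Zhang, A phase transition for repeated averages, Ann. Probab. 50 (2022) 1–17.

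[9] P. Caputo, M. Quattropani, F. Sau, Repeated block averages: entropic time and mixing profiles, arXiv:2407.16656.

[10] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[11] L. Lovász, On the Shannon capacity of a graph, IEEE Trans. Inform. Theory 25 (1979) 1–7.

[12] Y.-Q. Niu, B. Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, Appl. Math. Lett. 104 (2020) 106294.

[13] S. He, Z. Wang, Q.-L. Dong, Inertial randomized Kaczmarz algorithms for solving coherent linear systems, arXiv:2306.08185.
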